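# Proactive Requests for Indivisible Relief Resources: A Sharp Capacity Threshold at 5/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local relief agency receives one shipment per period and must decide which indivisible resources it carries. Zhang et al. (2023) solve the sampled single-period problem to within the value of one unit. We determine how far such near-optimality extends over many periods under worst-case demand. The benchmark is a hindsight plan with shipment capacity $W$ that never ships ahead of demand. The agency has capacity $\beta W$, free storage, and $K$ resource types of arbitrary sizes. The best achievable ratio of longest delays is infinite for $\beta=1$ and $K\ge 9$, grows as $\Theta(K)$ for each fixed $1<\beta<5/4$, and is bounded by an absolute constant for $\beta\ge 5/4$. The lower bounds hold for randomized policies that know the demand distribution and have perfect forecasts over any finite horizon. The upper bounds use only the demand through the current period. When all types are equally important, the same three regimes describe the power of the hindsight deprivation cost that a policy can guarantee.

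## 1. Introduction

Relief reaches a disaster area through a long sequence of shipments, each of limited capacity. The harm of waiting for it is commonly modeled by a deprivation cost that is exponential in the delay (Holguín-Veras et al. 2013). A small but recurring loss of capacity is therefore serious, because the backlog it creates enters the exponent.

Zhang et al. (2023) introduce the proactive resource request (PRR) problem, in which an agency forecasts demand until the next delivery and fills that delivery subject to a knapsack constraint. Their Theorem 3 shows that a greedy algorithm loses at most the value of one unit in the sampled single-period problem. They apply the method on a rolling horizon and suggest longer-term planning, possibly by reinforcement learning, as future work. This leaves open what any such extension can guarantee.

We answer this question by comparing every policy that has a finite forecast horizon with a plan made in hindsight. The answer depends on the factor $\beta$ by which the policy's shipments may exceed those of the plan. Table 1 reports the best ratio of longest delays, in the worst case over demands and unit sizes.

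**Table 1. Best Achievable Delay Ratio with $K$ Resource Types**

| Capacity factor | Delay ratio | Source |
|---|---|---|
| $\beta=1$ | $\infty$ for $K\ge 9$ | Theorem 4 |
| fixed $1<\beta<5/4$ | $\Theta(K)$ as $K\to\infty$ | Theorems 2 and 3 |
| $\beta\ge 5/4$ | $O(1)$, uniformly in $K$ | Theorem 1 |

The obstacle is indivisibility. The right way to combine today's units can depend on demand beyond any forecast horizon, and at full load the capacity lost to a wrong combination is never recovered. An extra 25% of capacity is exactly what is needed to make this effect independent of the number of types.

## 2. Related Work

### 2.1. Online Scheduling and Packing

First come, first served minimizes the longest delay on one machine (Bender et al. 1998). Im and Moseley (2013) obtain ratio 2 for batches that serve requests of a single type. Our shipments mix types of different sizes. Giving the online policy more capacity follows Kalyanasundaram and Pruhs (2000) and the bin stretching model of Azar and Regev (2001). We borrow the separation of small items and the rounding of large ones from Hochbaum and Shmoys (1987).

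Bin packing with waiting costs or deadlines is studied by Epstein (2019), Lu et al. (2026), and Chiang et al. (2026). These models allow many bins to leave at once and approximate a total cost. With one shipment per period, any constant-factor excess in the number of bins leads to unbounded delay. We must therefore match the offline count while packing every item promptly.

### 2.2. Queues at Critical Load

Max-Weight scheduling keeps backlogs bounded at critical load in several adversarial models, with constants that depend on the system (Andrews et al. 2007, Sharifnassab et al. 2020). The pool bound in our Theorem 2 is a fact of this kind. Chrobak et al. (2001) and Irani and Leung (2003) study backlog and delay under conflict-graph constraints. The idea behind Theorem 4, that an adversary gains repeatedly by choices hidden within a bounded observation error, appears in the pursuit game of Rote (2003). We also use results of Rubin (1970) and Cook et al. (1986) and the aggregation of integer equations (Bradley 1971).

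To our knowledge, this literature neither determines the best delay ratio under a per-period knapsack constraint nor identifies a capacity threshold for it.

## 3. Problem Formulation

There are $K$ resource types with integer unit sizes $1\le w_k\le W$, where $W$ is an integer. A *demand* is a finite collection of units, each arriving at the beginning of a period. In period $t$ the agency requests a shipment $x\in\mathbb Z_+^K$ with $w\cdot x\le\beta W$, which is delivered at the end of that period. Each type is served first come, first served, and surplus is stored for free.

A unit that arrives in period $r$ and is served by shipment $t$ has delay $\delta=\max\{t-r+1,0\}$. An unserved unit has infinite delay. As in Zhang et al. (2023), a unit of type $k$ incurs the cost $e^{\phi+bc_k\delta}-e^\phi$, where $b>0$ and $c_k>0$ is its importance score.

A *policy with forecast horizon $H$* chooses shipment $t$, possibly at random, knowing all arrivals through period $t+H$. The PRR method with an error-free forecaster has $H=0$.

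A *hindsight plan* knows the whole demand, has one shipment of capacity $W$ per period, and ships each unit in its arrival period or later. The last restriction removes the trivial advantage of stocking up for an unforeseeable surge. A demand is *$F$-serviceable*, for an integer $F\ge1$, if some hindsight plan has all delays at most $F$. We repeatedly use the following consequence:

$$\text{the arrivals of any } n \text{ consecutive periods fit into } n+F \text{ hindsight shipments.}\tag{1}$$

**Example 1.** Let $W=2$, $w=(1,2)$, and $1\le\beta<3/2$, with a common score $c$ such that $e^{bc}>2$. One unit of each type arrives in every period not divisible by 3. This demand is 3-serviceable. With a common fallback delivery time, the greedy algorithm of Zhang et al. ranks units by $e^{-bcr}/w_k$, so the two types alternate in its list. It stops at the first overflow and thus ships one unit per period, while $4/3$ arrive on average. Its delays grow linearly in time.

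**Definition 1 (Multi-period PRR Problem).** The *delay ratio* $\rho(K,\beta)$ is the infimum of the numbers $\rho$ with the following property. For every $(w,W)$ with at most $K$ types and every $F$, some policy with a finite forecast horizon surely keeps all delays at most $\rho F$ on every $F$-serviceable demand.

The policy may depend on $w$, $W$, and $F$. Section 5.3 removes the dependence on $F$.

## 4. Solution Method

### 4.1. A Policy for Capacity Factor 5/4

Rescale sizes so that hindsight shipments have capacity 4 and the policy's have capacity 5. A unit is *minor* if its size is at most 1, and *major* otherwise. The policy has two components. A loading rule groups major units into *loads*, and a dispatching rule turns loads into shipments.

#### 4.1.1. Size Classes and Epochs.

A unit of size at least 3 shares no hindsight shipment with another major unit. It receives its own load at once, and we ignore such units below. The other major units fall into four classes:

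$$\mathsf A=(1,\tfrac32],\qquad \mathsf B=(\tfrac32,2],\qquad \mathsf C=(2,\tfrac52],\qquad \mathsf D=(\tfrac52,3).$$

Units in $\mathsf A\cup\mathsf B$ are *small*, those in $\mathsf C\cup\mathsf D$ are *large*, and those in $\mathsf B\cup\mathsf C$ are also called *medium*. A load is *regular* if it has size at most 4 or consists of two medium units. Apart from $\mathsf{CC}$ pairs, a regular load thus contains either at most three small units, or one large unit and at most one small unit. The companion of a $\mathsf D$ is always an $\mathsf A$.

Divide time into *blocks* of $4F$ periods. Split the sequence of blocks wherever two adjacent blocks both contain no $\mathsf A$, and call the pieces *epochs*.

#### 4.1.2. The Loading Rule.

Algorithm 1 aims at the number of loads that would suffice if any three small units fit together. Where it misses this target, it saves enough loads to pay for dividing the epoch.

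**Algorithm 1: Packing an Epoch**

1. *Pair.* In each block, form as many $\mathsf{CC}$ loads as possible. The remaining steps concern the other units.

2. *Cut.* Group the blocks into *zones* of 8 blocks, and the zones into *windows* of $L=5000$ zones. Let $J\ge0$ be the number of complete windows. In window $j$, choose a zone with the fewest $\mathsf A$'s, say $a_j$, and put cut $j$ at its middle. The cuts divide the epoch into segments $1,\dots,J+1$. Set $a_0=a_{J+1}=0$.

3. *Carry.* Let $d_j$ be the number of small units minus the number of large units in segment $j$. Let $s_j$ and $l_j$ count the small and the large units in the two blocks before cut $j$, with $s_{J+1}=l_{J+1}=0$. Starting from $\sigma_0=0$, put
$$E_j=\min\{E\in\mathbb Z_+:\sigma_{j-1}+d_j-3E\le s_j\},\qquad \sigma_j=\max\{\sigma_{j-1}+d_j-3E_j,\,-l_j\}.\tag{2}$$
From those two blocks, move $\sigma_j$ small units (if $\sigma_j\ge0$) or $-\sigma_j$ large units (otherwise) to the next segment. Call the resulting sets *chunks* $Z_1,\dots,Z_{J+1}$. The *target* $v_j$ is $E_j$ plus the number of large units in $Z_j$.

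4. *Compress.* Pack $Z_j$ into as few regular loads as possible, without $\mathsf{CC}$ pairs. Regard a load as having one place for a small unit if it has a large unit, and three places otherwise. While there are more than $v_j$ loads, but at most $8(a_{j-1}+a_j)$ times, dissolve a load without a large unit into vacant places of the chunk. *Mark* the receiving loads.

5. *Exchange.* Assign the marked loads of $Z_j$ to cuts $j-1$ and $j$, at most $24a_{j-1}$ and $24a_j$ respectively. Exchange each $\mathsf B$ in a marked triple assigned to cut $j$ with an $\mathsf A$ of window $j$. The exchanges are simultaneous, and all the $\mathsf A$'s come from distinct loads, called *donors*.

At the end of an epoch, the rule may withhold one medium unit that arrived in the last block. This unit joins the first block of the next epoch. The rule chooses the option that minimizes twice the number of loads of Algorithm 1 plus the number of units withheld. Each load is issued once it is determined.

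**Proposition 1.** *There is an absolute integer constant $C_0$ such that the following hold on every $F$-serviceable demand.*

*(i) Every major unit is issued in a load of size at most 5 within $C_0F$ periods of its arrival.*

*(ii) The number of loads is at most the number of nonempty shipments in any hindsight plan with delays at most $F$.*

*(iii) Among the loads that contain an arrival from any given $n$ consecutive periods, at most $3n/4+C_0F$ have size above 4.*

*Proof.* See Appendix A.

#### 4.1.3. The Dispatching Rule.

Loads wait in a first-in, first-out queue. Each shipment takes one load, if there is one, and then takes minor units in arrival order until the next does not fit.

The policy runs in *phases*. A phase ends in the first period, at least $8C_0F$ periods after its start, in which there is no load to ship. The major units not yet issued are then queued singly, and the loading rule restarts in the next period.

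**Theorem 1.** *For $\beta\ge5/4$, this policy has $H=0$, holds no stock, and keeps all delays $O(F)$ on every $F$-serviceable demand. The constant is independent of $K$, $w$, and $W$.*

*Proof.* By Proposition 1(i) and (1), a phase inherits $O(F)$ single loads. In its first $t$ periods the rule issues at most $t+F$ loads. Indeed, it would issue the same loads if demand stopped at that point, so (ii) and (1) apply. At least $t-8C_0F-1$ loads are shipped in these periods. Hence the queue has length $O(F)$, and major units have delay $O(F)$.

Suppose shipments $s,\dots,t$ each leave a minor unit waiting, with $s$ as early as possible. Each then carries size more than 4. Their contents, and the minor units still waiting after $t$, arrived in $[s-O(F),t]$. By (1), the waiting minor units have total size $O(F)$.

The loads shipped in any $n$ consecutive periods consist of arrivals from $n+O(F)$ consecutive periods, which meet at most $n/(8C_0F)+O(1)$ phases. By (iii), at most $7n/8+O(F)$ of these loads have size above 4. Thus at least $n/8-O(F)$ shipments have room 1 or more for minor units.

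Whenever two such shipments pass, the queue of minor units either empties or advances by size more than 1, since the unit that blocks the first shipment leaves no later than the second. Minor units therefore also have delay $O(F)$. ∎

### 4.2. A Policy for Any Capacity Factor Above 1

With less capacity, we can still keep the number of unshipped major units at $O(F)$, although a rare type may wait a long time for suitable companions. A safety stock of every type covers this wait. Building the stock costs a factor $K$.

**Theorem 2.** *For every $\beta>1$ there is a constant $C_\beta$ such that, for all $w$, $W$, and $F$, some policy with $H=0$ keeps all delays at most $C_\beta KF$ on every $F$-serviceable demand.*

*Proof.* See Appendix B.

## 5. Worst-Case Evaluation

Both lower bounds use a demand distribution that is fixed in advance. They therefore apply to policies that know this distribution.

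### 5.1. Capacity Factors Below 5/4

The construction begins with a surplus of units of size $W/4$. It can be shipped four at a time, or kept for spare places that may appear later. A stream of complementary pairs carries the surplus forward while its unit size drifts up to $W/3$. By the time the policy learns whether the spare places will appear, only three units fit in a shipment.

**Theorem 3.** *Let $1\le\beta<5/4$, and let $m$ be a positive integer with $1/(12m)<5/4-\beta$. For every integer $J\ge1$ there are sizes and a capacity with $K=48(m+1)J+1$ types such that the following holds. For all integers $n\ge1$ and $H\ge0$, there is a distribution over $(4n+1)$-serviceable demands of length $O(mJ(Jn+H))$ under which every policy with forecast horizon $H$ delays, in expectation, at least one unit by more than $Jn/6$ periods.*

*Proof.* **Sizes.** Let $W=12m$, so that $\beta W<15m-1$. There is one *full* type of size $12m$. Each level $i=0,\dots,m$ has $24J$ *variants*, each consisting of a *light* type of size $3m+i$ and a *heavy* type of size $9m-i$. All sizes are at least $3m$, so the policy's shipments satisfy the following.

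- (a) A full unit travels alone. Any other shipment has at most four light units, or one heavy unit and at most two light units.
- (b) A heavy and a light unit whose levels differ by at most one leave no room for another unit.
- (c) Three light units of level $m$ leave no room for another unit.

**Demand.** Put $\Delta=\lfloor Jn/6\rfloor$. There are $J$ rounds, each with stages $0,\dots,m+2$ of $\max\{4n,\Delta+H\}$ periods each. Let $T$ be the total length. All draws are uniform and independent.

- Stage $i\le m$ draws a variant of level $i$. One light and one heavy unit of this variant arrive in every period. In the first period of stage 0, $4n$ extra light units of its variant also arrive.
- Stage $m+1$ draws a variant of level $m$ and a number $\theta\in\{1/6,1/3\}$. If $\theta=1/6$, one heavy unit of this variant arrives in each of the first $4n$ periods. If $\theta=1/3$, the first $n$ periods are empty.
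- In the other periods of stage $m+1$, and throughout stage $m+2$, one full unit arrives per period.

If $\theta=1/6$, a hindsight plan ships each heavy unit on arrival with the oldest waiting light unit, whose level is no higher. If $\theta=1/3$, it ships the extra units four at a time, runs $n$ periods late, and catches up in the empty periods. In both cases delays are at most $4n+1$.

**Weights.** In each round, give the light, heavy, and full units the weights $\theta$, $1-\theta$, and $1$. The weight of a round equals its length if $\theta=1/6$, and exceeds its length by $n/3$ otherwise. The expected total weight is thus $T+Jn/6$.

A shipped unit *earns* the weight of the demanded unit it serves, provided that unit exists and has delay at most $\Delta$. We claim that every shipment earns at most 1 in expectation.

Fix $t$. Call a stage *revealed* if it begins by period $t+H$. Condition on the policy's random choices and on the draws of all revealed stages. This determines shipments $1,\dots,t$. A unit in shipment $t$ is *live* if it serves demand from a stage that meets $[t-\Delta+1,t+H]$. It is *blind* if it serves no demand from a revealed stage. All other units earn nothing.

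A blind light or heavy unit earns something only if its variant is drawn later. Its expected earning is at most $2J/(24J)=1/12$.

The interval meets at most two consecutive stages. Hence the live light and heavy units belong to one round, and their levels differ by at most one. Let $\bar\theta\in[1/6,1/3]$ be the conditional mean of that round's $\theta$. A shipment with a full unit earns at most 1, and the other cases are as follows.

- With a live heavy and a live light unit, the shipment earns at most $(1-\bar\theta)+\bar\theta=1$, by (b).
- With a live heavy unit and no live light unit, it earns at most $5/6+2/12=1$.
- With a heavy unit that is not live, it earns at most $1/12+2/3$.
- With light units only, and none live or $\theta$ unrevealed, it earns at most $4\cdot\frac14=1$.
- With light units only and $\theta$ revealed, all live units have level $m$. By (c), it earns at most $\max\{3\cdot\frac13,\ \frac23+\frac2{12}\}=1$.

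This proves the claim. Shipments after period $T+\Delta-1$ earn nothing. The units with delay above $\Delta$ therefore have expected weight at least $Jn/6-\Delta+1\ge1$. Each has weight at most 1 and delay above $Jn/6$. ∎

**Remark 1.** The variants serve only to defeat safety stock. If a policy may ship only units already demanded or forecast, no unit is blind, and one variant per level suffices. Then $2m+3$ types force delay $\Omega(\sqrt T)$ on 5-serviceable demands of length $T$, for fixed $\beta<5/4$ and $H$.

### 5.2. No Extra Capacity

At $\beta=1$, even unlimited safety stock gives no bound in terms of $K$.

**Theorem 4.** *Let $\beta=1$. For every integer $\lambda\ge1$ there are nine sizes and a capacity such that the following holds. For all integers $n\ge1$ and $H\ge0$, there is a distribution over $7n$-serviceable demands of length $O_\lambda(n+H)$ under which every policy with forecast horizon $H$ has a delay above $\lambda n$ with probability at least $1/2$.*

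*Proof.* See Appendix C.

### 5.3. Consequences for Deprivation Cost

Fix a common importance score $c$, and let $\mathrm{OPT}$ be the least deprivation cost of a hindsight plan. Let $\alpha(K,\beta)$ be the infimum of the exponents $\alpha$ with the following property. For every $(w,W)$ with at most $K$ types, one policy with a finite forecast horizon has expected cost $O(\mathrm{OPT}^\alpha)$ on all demands. The implied constant may depend on everything except the demand.

**Corollary 1.** *Both $\rho(K,\beta)$ and $\alpha(K,\beta)$ are infinite for $\beta=1$ and $K\ge9$, are $\Theta(K)$ as $K\to\infty$ for fixed $1<\beta<5/4$, and are bounded by an absolute constant for $\beta\ge5/4$.*

*Proof.* The statements about $\rho$ follow from Theorems 1–4.

Fix the sizes and $H$ in Theorem 3, and let $n\to\infty$. Then $\mathrm{OPT}=O(ne^{4bcn})$, while the expected cost is $\Omega(e^{bcJn/6})$. Thus $\alpha\ge J/24$. In the same way, Theorem 4 gives $\alpha(9,1)\ge\lambda/7$ for every $\lambda$.

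For the upper bounds, let the integer $\rho$ be a ratio guaranteed by Theorem 1 or 2. We use standard doubling. While $2^i$ is the least power of two for which the demand so far is serviceable, give new arrivals to a fresh copy of the policy with $F=2^i$. This copy needs shipments for at most $\rho2^i$ periods after its turn ends. Postponing its shipments by $\rho(2^i-1)$ periods therefore prevents any overlap between copies.

All delays are then at most $4\rho F^*$, where $F^*$ is the least feasible $F$. With $N$ demanded units, the cost is $O(Ne^{4\rho bcF^*})$. Both $N$ and $e^{bcF^*}$ are $O(\mathrm{OPT})$, so $\alpha\le1+4\rho$. ∎

For unequal scores, the same argument gives the exponent $1+4\rho\max_kc_k/\min_kc_k$.

## 6. Discussion and Conclusion

### 6.1. Contributions

We have determined the worst-case order of the delay ratio for repeated requests of indivisible resources and located a sharp capacity threshold at $5/4$. The single-period guarantee of Zhang et al. (2023) remains valid, but it has no multi-period counterpart against hindsight. At equal capacity and with nine types, no fixed power of the hindsight cost can be guaranteed for all sizes.

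### 6.2. Implications for Disaster Response

Two design principles follow for systems that may operate at full load.

**Design Principle 1.** Longer forecasts do not replace capacity. Our lower bounds hold for every finite horizon, and our upper bounds need only the current period.

**Design Principle 2.** Standardizing resources matters most when spare capacity is below 25%. In that range the worst-case delay grows with the number of types, even with safety stock.

### 6.3. Limitations and Future Research

First, the hard instances are constructed. They need unequal sizes, whereas the experiments of Zhang et al. use equal sizes. Second, our policies establish what is attainable and are not intended for deployment. Their constants are large, and they solve packing problems exactly. Third, we do not determine the least $K$ with $\rho(K,1)=\infty$, or how the constant in $\Theta(K)$ depends on $\beta$.

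# Supplementary Materials

## Appendix A. Proof of Proposition 1

A *reference packing* of an epoch partitions its units into regular loads, each within two consecutive blocks, with every $\mathsf{CC}$ pair inside one block.

### A.1. The Number of Loads in One Epoch

**Lemma 1.** *Algorithm 1 is well defined and produces loads of size at most 5. It uses no more loads than any reference packing.*

*Proof.* **Step 1.** Permuting the $\mathsf C$'s of a block preserves a reference packing. We may therefore assume that its $\mathsf{CC}$ pairs are among those formed in Step 1. Each other pair formed there takes its units from two reference loads. Merge their companions, at most two small units, into one regular load.

Each pair formed thus removes at least one reference load. We obtain a packing $\mathcal R$ of the remaining units into regular loads without $\mathsf{CC}$ pairs, each within three consecutive blocks. It suffices to show that Steps 2–5 use at most $|\mathcal R|$ loads.

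Let each load of $\mathcal R$ divide a share of 1 equally among its units, and write $\operatorname{sh}(Z)$ for the total share of a set $Z$. Any two consecutive blocks of the epoch contain an $\mathsf A$, so $a_j\ge4$ for $1\le j\le J$. The zone of cut $j$ has at most $8\le2a_j$ remaining $\mathsf C$'s.

**Restricting the packing.** Fix $p\le q$, and let $Z=Z_p\cup\dots\cup Z_q$. A load of $\mathcal R$ that is only partly in $Z$ lies in the zone of cut $p-1$ or cut $q$. At cut $j$, at most $3a_j$ such loads contain an $\mathsf A$ or a $\mathsf C$. Keep their parts in $Z$ as loads. The others are $\mathsf{BB}$ pairs. Pair up their halves in $Z$ at each end, which exceeds their share by at most $1/2$ per end.

This gives a packing $\mathcal R'$ of $Z$ into regular loads without $\mathsf{CC}$ pairs, with

$$|\mathcal R'|\le\operatorname{sh}(Z)+4(a_{p-1}+a_q).\tag{3}$$

Every load of $\mathcal R'$ that crosses one of the cuts $p,\dots,q-1$ still lies within three consecutive blocks.

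**Bounding the targets.** We claim that

$$v_p+\dots+v_q\le|\mathcal R'|.\tag{4}$$

For $p\le j<q$, consider the units that precede cut $j$ and belong to loads of $\mathcal R'$ crossing it. Let $\sigma'_j$ be the number of small ones minus the number of large ones. Put $\sigma'_{p-1}=\sigma_{p-1}$ and $\sigma'_q=\sigma_q$. Let $E'_j$ count the loads without a large unit whose last unit lies in segment $j$, where units carried over cut $p-1$ count as part of segment $p$.

In a load, the number of small units minus the number of large units is at most 0 if there is a large unit, and at most 3 otherwise. Hence, for $p\le j\le q$,

$$\sigma'_{j-1}+d_j-3E'_j\le\sigma'_j,\qquad -l_j\le\sigma'_j\le s_j.$$

Put $V_j=\sum_{i=p}^j(E'_i-E_i)$. We show by induction that $V_j\ge0$ and $\sigma_j\le\sigma'_j+3V_j$. Both hold for $j=p-1$. Given them for $j-1$,

$$\sigma_{j-1}+d_j-3(E'_j+V_{j-1})\le\sigma'_j\le s_j.$$

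Minimality in (2) gives $E_j\le E'_j+V_{j-1}$, that is, $V_j\ge0$. The display also gives $\sigma_{j-1}+d_j-3E_j\le\sigma'_j+3V_j$. Together with $-l_j\le\sigma'_j$, this completes the induction. Since $|\mathcal R'|$ equals $\sum_jE'_j$ plus the number of large units in $Z$, the inequality $V_q\ge0$ proves (4).

**Step 4.** In $Z_j$, the number of small units minus the number of large units is $\sigma_{j-1}+d_j-\sigma_j\le3E_j$. If there are more than $v_j$ loads, at least $E_j+1$ of them have no large unit. The places then outnumber the small units by at least three, so any such load can be dissolved. Each dissolution marks at most three loads, which makes the assignment in Step 5 possible.

Call $Z_j$ *settled* if it ends with at most $v_j$ loads. An unsettled chunk undergoes all $8(a_{j-1}+a_j)$ dissolutions. By (3) with $p=q=j$, it ends with at most

$$\operatorname{sh}(Z_j)-4(a_{j-1}+a_j)$$

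loads. By (3) and (4), a maximal run $Z_p,\dots,Z_q$ of settled chunks exceeds its share by at most $4a_{p-1}+4a_q$. Each of these two terms is zero or is canceled by the adjacent unsettled chunk. The total number of loads is therefore at most the total share, which is $|\mathcal R|$.

**Step 5.** Cut $j$ is assigned at most $48a_j$ marked loads and needs at most $144a_j$ donors. Window $j$ has at least $La_j$ units of class $\mathsf A$. They lie in at least $La_j/3$ loads of $Z_j$ and $Z_{j+1}$.

A chunk meets at most two complete windows. Within each chunk, divide the loads that contain $\mathsf A$'s of both windows as evenly as possible between the two. Window $j$ retains at least $La_j/6-1\ge144a_j$ loads, so distinct donors exist.

Each load receives at most one $\mathsf B$ in the exchanges. A marked triple thus ends with at most one $\mathsf B$ and has size at most $2+\frac32+\frac32=5$. An unmarked triple had size at most 4 and gains less than 1. Any other load of a chunk is a single unit, or a small unit together with a unit of size below 3. Finally, a $\mathsf{CC}$ pair has size at most 5. ∎

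### A.2. Proof of Parts (i)–(iii)

**(i)** The final loads of $Z_j$ depend only on the data through window $j+1$, or through the end of the epoch if that comes first. If the epoch continues beyond window $j+1$, they do not depend on the withheld unit. The end of an epoch is recognized one block later, and a unit is withheld at most once. Every unit is therefore issued within $O(L)$ blocks. Lemma 1 bounds the sizes.

**(ii)** Restrict a hindsight plan to the classes $\mathsf A$–$\mathsf D$. Each of its shipments lies within two consecutive blocks. A shipment that crosses an epoch boundary contains no $\mathsf A$, so it consists of two medium units, one on each side.

Let $o_e$ count the shipments inside epoch $e$, and let $k_e$ count those crossing its end. Suppose the rule issues $n_e$ loads for this epoch and withholds $h_e\in\{0,1\}$ units. Put $\pi_e=\lceil(k_e+h_e)/2\rceil$ and $\pi_0=0$.

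Build a reference packing for epoch $e$ as follows. Keep the $o_e$ inner shipments. Pack the $k_{e-1}+h_{e-1}$ medium units at the left boundary into $\pi_{e-1}$ loads. Pair the $k_e$ medium units at the right boundary, withholding one if $k_e$ is odd. Lemma 1 and the choice of the withheld unit give

$$2n_e+h_e\le2o_e+2\pi_{e-1}+k_e.$$

Adding $k_e$, halving, and rounding up yields $n_e+\pi_e\le o_e+k_e+\pi_{e-1}$. Summing over epochs proves (ii).

**(iii)** A load of size above 4 contains a $\mathsf C$, is marked, or is a donor. The relevant blocks and windows lie within $n+O(F)$ consecutive periods. By (1), these periods contain at most $n+O(F)$ units of class $\mathsf C$ and at most $3n+O(F)$ of class $\mathsf A$.

A block with $k$ units of class $\mathsf C$ puts them in $\lceil k/2\rceil$ loads. Blocks have at least four periods, so at most $n/2+n/8+O(F)$ loads contain a $\mathsf C$. Window $j$ accounts for at most $192a_j$ marked loads and donors. These total at most $(192/L)(3n+O(F))\le n/8+O(F)$. Adding the two bounds proves (iii). ∎

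## Appendix B. Proof of Theorem 2

We use the following theorem of Cook et al. (1986). For each integer matrix $M$ there is a constant $\Gamma_M$ with this property. If $\min\{g\cdot y:My\ge z,\ y\text{ integer}\}$ is attained for both right-hand sides $z$ and $z'$, then every optimum for $z$ is within $\Gamma_M(\|z-z'\|_\infty+2)$, in the maximum norm, of an optimum for $z'$.

Let $\varepsilon=\min\{\beta-1,1\}$. In this appendix, a unit is *minor* if its size is at most $\varepsilon W/2$, and all constants depend only on $\varepsilon$. Round the other, *major*, sizes up to multiples of $\varepsilon^2W/4$, which defines a constant number of classes. A *pattern* is a vector of class counts with rounded size at most $(1+\varepsilon/2)W$. A hindsight shipment has fewer than $2/\varepsilon$ major units, so they form a pattern.

For an integer vector $z$, let $f(z)$ be the least number of patterns whose sum is at least $z$. The function $f$ is monotone and subadditive.

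**A bounded pool.** Simulate the following process. In each period, add the major arrivals to a pool and pack the pool into as few patterns as possible. If some pattern occurs more than $\Gamma F$ times, dispatch one copy. Here $\Gamma$ is a large constant.

Let $R_t$ and $S_t$ be the cumulative class vectors shipped by the hindsight plan and dispatched by the simulation. Before the dispatch in period $t$, the pool is $R_t-S_{t-1}+I_t$, where $I_t\ge0$ is the hindsight backlog. We have $f(I_t)\le F$ and $\|I_t\|_\infty\le2F/\varepsilon$.

If a pattern is dispatched, the sensitivity theorem shows that it also occurs in an optimum for $R_t-S_{t-1}$. Hence

$$f(R_t-S_t)\le f(R_t-S_{t-1})-1\le f(R_{t-1}-S_{t-1}).$$

If none is dispatched, the pool needs only $O(F)$ patterns, and so $f(R_t-S_t)=O(F)$. By induction this bound always holds. The pool therefore has at most $CF$ units at the end of every period, for some integer constant $C$.

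**The policy.** Use the first $\ell=KCF$ shipments to deliver $CF$ units of each major type, at most one unit per shipment. Let shipment $t+\ell$ carry the units dispatched in period $t$ of the simulation. By that shipment, deliveries of each major type cover its demand through period $t$. Major delays are thus at most $\ell+1$.

Fill every shipment with minor units in arrival order until the next does not fit. Suppose shipments $s,\dots,s+n-1$ each leave a minor unit waiting, and none was waiting before period $s$. Each of them carries more than $(1+\varepsilon/2)W$. Their contents come from the initial stock, one earlier pool, and the arrivals of $n+\ell$ consecutive periods. By (1),

$$(1+\varepsilon/2)n\le\ell+CF+(n+\ell+F).$$

Hence $n=O(KF)$, which bounds the minor delays. ∎

## Appendix C. Proof of Theorem 4

### C.1. Sizes

Rubin (1970) shows that the number of edges of

$$\operatorname{conv}\{(x,y)\in\mathbb Z_+^2:px+qy\le N\}$$

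is unbounded over positive integers $p,q,N$. All but at most four edges have finite negative slope.

Put $m=80\lambda+4$. After exchanging the coordinates if necessary, we can choose $p,q,N$ and consecutive vertices $(x_j,y_j)$, $-m-1\le j\le m$, with $x_j$ increasing, such that the edge from vertex $j-1$ to vertex $j$ has slope $-\tau_j$ and

$$0<\tau_{-m}<\dots<\tau_m\le p/q.$$

Let $h_j$ be the maximum of $\tau_jx+y$ on the polygon. It is attained at vertices $j-1$ and $j$, so $h_{j+1}-h_j=(\tau_{j+1}-\tau_j)x_j$.

Let $M\ge24\lambda Np$ be a multiple of $q$ and of every $p(x_j-x_{j-1})$. Define

$$v=(p,q,1),\quad \mu=\Big(\frac Mp,\frac Mq,M\Big),\quad u^j=(x_j,\,y_j,\,N-px_j-qy_j),\quad \nu_j=\frac{M}{p(x_j-x_{j-1})}.$$

Since $0<\tau_j\le p/q$, we have, coordinatewise,

$$\nu_j\,|u^j-u^{j-1}|\le\mu.\tag{5}$$

Write a shipment as $(u,u',z)\in\mathbb Z_+^3\times\mathbb Z_+^3\times\mathbb Z_+^3$, with $z=(z_0,z_1,z_2)$. Consider the five scalar equations

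$$z_0+z_1+z_2=1,\qquad v\cdot u-Nz_0-3Mz_1=0,\qquad u-u'-(z_1-z_2)\mu=0.\tag{6}$$

Their solutions are the *base shipments* $(u,u,(1,0,0))$ with $v\cdot u=N$, and the two *carriers*

$$\kappa_1=(\mu,0,(0,1,0)),\qquad\kappa_2=(0,\mu,(0,0,1)).$$

Let $a^j$ be the base shipment with $u=u^j$. Every solution also satisfies

$$v\cdot(u+u')+(6M-2N)z_0+3M(z_1+z_2)=6M.\tag{7}$$

Define the equation $w\cdot a=W$ by adding $\Gamma^5$ times (7) to the five equations (6), weighted by $1,\Gamma,\dots,\Gamma^4$. The coefficients of (7) are positive. For all large integers $\Gamma$, the sizes $w_k$ are therefore positive, and the shipments with $w\cdot a\le W$ lie in a box independent of $\Gamma$. The six residuals are bounded integers on that box. Hence, for large $\Gamma$, a shipment has $w\cdot a=W$ exactly when it satisfies (6).

Each type occurs in such a shipment, so $w_k\le W$. We also take $\Gamma$ large enough that the type counted by $u_1$ has size at least $pW/(7M)$ and each $z$-type has size at least $W/3$.

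Define the linear functions

$$X(a)=u_1-\frac Mpz_1,\qquad G_j(a)=\tau_jX(a)+u_2-\frac Mqz_1-h_jz_0+\Lambda\,w\cdot a.$$

For a large constant $\Lambda$, every feasible shipment satisfies

$$G_j(a)\le\Lambda W,\quad\text{with equality for }a\in\{\kappa_1,\kappa_2,a^{j-1},a^j\}.\tag{8}$$

For shipments of size $W$, this follows from the list of solutions of (6). The finitely many others have size at most $W-1$.

### C.2. Demand

An extra demand $n(\mu,\mu,0)$ arrives in period 1. The rest of the demand consists of rounds, each with a label $(j,s)$, where $|j|<m$ and $s\in\{0,1\}$. A round has three parts.

1. The three-period demand sequence $\kappa_1,\kappa_2,a^{j-1}$ is repeated $n\nu_j$ times.
2. The sequence $\kappa_1,\kappa_2$ is repeated $H+1$ times.
3. The sequence $\kappa_1,\kappa_2$ is repeated $n$ times, with $s\nu_j(u^j-u^{j-1})$ added to the $u$-part of each $\kappa_1$ and the $u'$-part of each $\kappa_2$. These demands are nonnegative by (5).

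The hindsight plan ships the unmodified carriers and ships $a^{j-1+s}$ in place of each $a^{j-1}$. By (5), its backlogs of the $u$-types and of the $u'$-types stay between $0$ and $2n\mu$. They return to $n\mu$ after each round. After the last round, the plan alternates $(\mu,0,0)$ and $(0,\mu,0)$ until they are cleared.

Each of these backlogs is served by at least $\mu$ in every three periods, and $z$-units are shipped on arrival. All delays are thus at most $6n+1\le7n$.

### C.3. Every Policy Falls Behind

Fix a deterministic policy. Let $Q$ be the cumulative hindsight shipments minus the cumulative shipments of the policy. Call the end of part 1 of a round a *checkpoint*. It is *safe* if the policy's unmet demand has total size at most $\lambda nW$. An unsafe checkpoint forces a delay above $\lambda n$.

The positive part of $Q$ is at most the unmet demand. Moreover, $w\cdot Q\ge0$, because all hindsight shipments during the rounds have size $W$. At a safe checkpoint, therefore, $\sum_kw_k|Q_k|\le2\lambda nW$. With $\ell=nM/p$, this gives

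$$|X(Q)|\le14\lambda\ell+6\lambda\ell=20\lambda\ell,\qquad N|Q_{z_0}|\le6\lambda nN\le\ell/4.\tag{9}$$

Define offsets by $\gamma_0=0$ and $\gamma_{j+1}-\gamma_j=(\tau_{j+1}-\tau_j)j\ell/4$, and put $\Psi_j=G_j(Q)-\gamma_j$. Then

$$\Psi_{j+1}-\Psi_j=(\tau_{j+1}-\tau_j)\,g_j,\qquad\text{where } g_j=X(Q)-x_jQ_{z_0}-j\ell/4.$$

Consider a round with index $j$. By (8), $\Psi_j$ does not decrease from the previous checkpoint to this one. Because of part 2, the policy's shipments through this checkpoint do not depend on $s$ or on later labels. Neither does the safety of the checkpoint. Changing $s$ from 0 to 1 adds $n\nu_j(a^j-a^{j-1})$ to $Q$ at the checkpoint. This raises $X(Q)$ by $\ell$ and leaves $\Psi_j$ and $Q_{z_0}$ unchanged.

At a safe checkpoint, evaluate $g_{j-1}$ for $s=0$ and proceed as follows.

- If $g_{j-1}\le-\ell/4$, choose $s=0$ and give the next round the index $j'=j-1$.
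- Otherwise, choose $s=1$ and $j'=j+1$. By (9), the resulting value satisfies $g_j>-\ell/4+\ell-\ell/4-\ell/4=\ell/4$.

In both cases $\Psi_{j'}\ge\Psi_j+\eta\ell/4$, where $\eta=\min_i(\tau_{i+1}-\tau_i)>0$. By (9), the first case occurs whenever $j\ge80\lambda+3$, and the second occurs whenever $j\le-80\lambda$. An index sequence that starts at 0 therefore stays in $(-m,m)$.

At safe checkpoints, all $|\Psi_j|$ are $O_\lambda(n)$, while each round gains $\Omega_\lambda(n)$. Hence there is an integer $J$, independent of $n$, $H$, and the policy, such that after any history some sequence of $J$ labels produces an unsafe checkpoint.

Finally, draw the labels of $J(4m)^J$ rounds uniformly and independently. Given the past, each group of $J$ rounds produces an unsafe checkpoint with probability at least $(4m)^{-J}$. Some group does so with probability at least $1-1/e>1/2$. The total length is $O_\lambda(n+H)$. Conditioning on a policy's random choices extends the conclusion to randomized policies. ∎
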